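\documentclass[a4paper,onecolumn,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\pr}[1]{|#1\rangle\!\langle #1|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Psym}{P_{\mathrm{sym}}}
\newcommand{\Pasym}{P_{\mathrm{asym}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ident}{id}
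\DeclareMathOperator{\prep}{prep}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title[Universality of the stabilized transport cost]{The stabilized quantum optimal transport cost generates all convex divergences of full-rank states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the stabilized quantum optimal transport cost $T_s$ introduced by M\"uller-Hermes is universal: A real-valued function on pairs of full-rank density matrices is jointly convex and monotone under quantum channels if and only if it is a pointwise limit of functions $aT_s(\rho\otimes\alpha,\sigma\otimes\beta)+b$, where $a>0$, $b\in\R$ and the auxiliary states $\alpha,\beta$ do not depend on $\rho$ and $\sigma$. We also prove a converse to the monotonicity of $T_s$. For every full-rank pair there is an explicit auxiliary pair such that a single inequality for $T_s$ decides into which pairs it can be converted by a quantum channel. Finally, using separable states instead of product states, we extend both results to finite families of states. This gives a two-state criterion for the CP-divisibility of finite-dimensional dynamics that does not require invertibility.
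\end{abstract}

\maketitle

\section{Introduction}

All Hilbert spaces in this article are finite-dimensional. We write $\D(\cH)$ for the set of quantum states on $\cH$ and $\D_+(\cH)$ for the subset of states of full rank. The flip operator on $\cH\otimes\cH$ is denoted by $\F$, so that
\[
\Psym=\tfrac12(\one+\F)\quad\text{ and }\quad\Pasym=\tfrac12(\one-\F)
\]
project onto the symmetric and the antisymmetric subspace. A \emph{coupling} of two states is a bipartite state having them as its first and second marginal. The first of the following quantities appears in~\cite{CHL19,ZYYY22} and was studied in~\cite{FECZ22,CEFZ23}. The second is due to M\"uller-Hermes~\cite{MH22}.

\begin{defn}
The \emph{quantum optimal transport cost} of $\rho,\sigma\in\D(\cH)$ and its \emph{stabilized} version are
\[
T(\rho,\sigma)=\min_\tau\Tr[\tau\Pasym]\quad\text{ and }\quad T_s(\rho,\sigma)=\inf_\gamma T(\rho\otimes\gamma,\sigma\otimes\gamma).
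\]
Here $\tau$ ranges over the couplings of $\rho$ and $\sigma$, and $\gamma$ over the states of all finite dimensions.
\end{defn}

M\"uller-Hermes discovered that $T$ can decrease when the same state is appended to both arguments, and that $T_s$, unlike $T$, is monotone under quantum channels. It was hoped that $\sqrt T$ and $\sqrt{T_s}$ would be metrics, but this was refuted by Miller~\cite{Mil26} and by Gao, Ji and Yu~\cite{GJY26}, respectively. It remains to understand what $T_s$ measures, and how it is related to the other members of the following class.

\begin{defn}\label{defn:Div}
A \emph{convex divergence} is a function $D$ assigning a real number to each pair $\rho,\sigma\in\D_+(\C^d)$, for each $d\in\N$, which is jointly convex and satisfies
\[
D(\phi(\rho),\phi(\sigma))\leq D(\rho,\sigma)
\]
for every quantum channel $\phi$ such that $\phi(\rho)$ and $\phi(\sigma)$ have full rank.
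\end{defn}

Examples are the trace distance, the squared Bures distance, the relative entropy, and the standard, maximal and measured $f$-divergences of an operator convex function (see~\cite{HM17}). Finite sums, finite maxima and increasing convex functions of convex divergences are again convex divergences.

Here, we ask what happens to $T_s$ when two \emph{different} states are appended to its arguments. The answer is that one obtains the whole class. We will show that $D$ is a convex divergence if and only if there are states $\alpha_n,\beta_n$ and numbers $a_n>0$ and $b_n\in\R$ such that
\begin{equation}\label{equ:Main}
D(\rho,\sigma)=\lim_{n\to\infty}\big(a_nT_s(\rho\otimes\alpha_n,\sigma\otimes\beta_n)+b_n\big)
\end{equation}
for all full-rank states $\rho,\sigma$. One sequence serves all pairs in all dimensions. We will also see that the restriction on the ranks cannot simply be dropped.

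The familiar distinguishability measures do not have this property. The relative entropy is additive and the fidelity is multiplicative, so they only reproduce themselves. The trace distance only produces functions that are affine along mixtures of the form $(t\rho\oplus(1-t)\rho',t\sigma\oplus(1-t)\sigma')$, and so it does not even produce its own square. The closest precedent we know is classical: $f$-divergences are, up to constants, mixtures of weighted total variation distances (see~\cite{LV06}). Formula \eqref{equ:Main} should also be compared with the theorem of Zhou, Yu, Ying and Ying~\cite{ZYYY22} that the trace distance is not a bijective function of a transport cost with any fixed cost operator.

Our second result is a converse to the monotonicity of $T_s$. It concerns the question of when there is a channel with $\phi(\rho)=\rho'$ and $\phi(\sigma)=\sigma'$. Weighted trace distances decide this for commuting pairs~\cite{Bla53} and for qubits~\cite{AU80}, but not in general~\cite{HJRW12}. The customary R\'enyi divergences do not even decide interconvertibility~\cite{GLW23}. Complete families of monotones are known in every dimension. They are built from decision problems, guessing probabilities of ensembles, or conditional min-entropies~\cite{Shm05,Bus12,GJB18,Jen20}. We will show that one fixed semi-distance between two states is enough: Given $\rho,\sigma\in\D_+(\C^d)$, there are explicit states $\alpha,\beta\in\D(\C^{2d+2})$ such that the channel exists if and only if
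\[
T_s(\rho'\otimes\alpha,\sigma'\otimes\beta)\leq T_s(\rho\otimes\alpha,\sigma\otimes\beta).
\]
This is a structural statement and not a faster algorithm, since convertibility is already a semidefinite feasibility problem. We proceed as follows:
\begin{itemize}
\item In Section~\ref{sec:Props} we collect the facts we need and express $T_s$ as a fidelity.
\item In Section~\ref{sec:Conv} we show that $T_s$ encodes optimal conversion fidelities, and we prove the convertibility criterion.
\item In Section~\ref{sec:Univ} we prove the characterization \eqref{equ:Main}.
\item In Section~\ref{sec:Fam} we treat finite families of states and the divisibility of quantum channels.
\end{itemize}

\section{Properties of the stabilized transport cost}\label{sec:Props}

We will use the following results of M\"uller-Hermes:

\begin{thm}[{\cite[Section 4]{MH22}}]\label{thm:MH}
The function $T_s$ is jointly convex and does not increase under quantum channels. For all $\rho,\sigma\in\D(\cH)$ we have
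\[
T_s(\rho,\sigma)=T\Big(\rho\otimes\frac{\one_2}{2},\sigma\otimes\frac{\one_2}{2}\Big)=\min_{X,Y}\big(\Tr[X\Psym]+\Tr[Y\Pasym]\big),
\]
where $X,Y\geq0$ are such that $X+Y$ is a coupling of $\rho$ and $\sigma$.
\end{thm}

In particular, $T_s$ does not change under isometric embeddings.

\subsection{Fidelities and couplings}

For positive semidefinite operators we set $f(A,B)=\|\sqrt A\sqrt B\|_1$. This function is continuous and symmetric, and it has the following standard properties (see~\cite[Section 3.2]{Wat18}):
\begin{enumerate}
\item[(F1)] It is additive under direct sums and multiplicative under tensor products, and $f(aA,bB)=\sqrt{ab}\,f(A,B)$ for $a,b\geq0$.
\item[(F2)] It does not decrease when a channel is applied to both arguments, or when an argument is increased in the operator order.
\item[(F3)] We have $f(A,B)\leq\sqrt{\Tr[A]\Tr[B]}$. For $A,B\neq0$ equality holds if and only if $A$ and $B$ are proportional.
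\item[(F4)] If $\Pi$ is a projection with $A=\Pi A\Pi$, then $f(A,B)=f(A,\Pi B\Pi)$.
\item[(F5)] (Uhlmann) Given $A\geq0$ on $\cH$ and $\tilde B\geq0$ on $\cH\otimes\cK$, there is $\tilde A\geq0$ on $\cH\otimes\cK$ with $\Tr_\cK[\tilde A]=A$ and $f(\tilde A,\tilde B)=f(A,\Tr_\cK[\tilde B])$.
\end{enumerate}
We also need two facts about couplings. The second is a form of the correspondence between couplings and channels used in~\cite{DPT21}.
\begin{enumerate}
\item[(C1)] If the marginals $\tau_1,\tau_2$ of $\tau\geq0$ satisfy $\tau_1\leq\rho$ and $\tau_2\leq\sigma$ for states $\rho,\sigma$, then $\tau$ is dominated by a coupling of $\rho$ and $\sigma$. Indeed, if $\Tr[\tau]<1$ we can add $(\rho-\tau_1)\otimes(\sigma-\tau_2)/(1-\Tr[\tau])$.
\item[(C2)] If $\ket\psi\in\cE\otimes\cK$ purifies $\gamma\in\D(\cK)$, then every state on $\cH\otimes\cK$ with second marginal $\gamma$ equals $(\phi\otimes\ident)(\pr\psi)$ for a channel $\phi$ from $\cE$ to $\cH$. This follows from the uniqueness of purifications up to isometries.
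\end{enumerate}

\subsection{Formulation as a fidelity}

The stabilized cost measures how close a coupling can be to its mirror image. For commuting states, a corresponding formula in terms of classical couplings is given in~\cite[Section 4]{GJY26}.

\begin{lem}\label{lem:Fid}
For $\rho,\sigma\in\D(\cH)$ we have
\[
1-2T_s(\rho,\sigma)=\max_\tau f(\tau,\F\tau\F),
\]
where the maximum is over all $\tau\geq0$ on $\cH\otimes\cH$ with marginals $\tau_1\leq\rho$ and $\tau_2\leq\sigma$.
\end{lem}

\begin{proof}
By Theorem~\ref{thm:MH}, the left-hand side is the maximum of $\Tr[(Y-X)\F]$ over $X,Y\geq0$ such that $\tau=X+Y$ is a coupling. For fixed $\tau$, the differences $Y-X$ are exactly the operators $\sqrt\tau Z\sqrt\tau$ with $-\one\leq Z\leq\one$. Maximizing over $Z$ gives
\[
\|\sqrt\tau\,\F\sqrt\tau\|_1=\|\sqrt\tau\,\F\sqrt\tau\,\F\|_1=f(\tau,\F\tau\F).
\]
By (C1) and (F2), relaxing the marginal conditions to inequalities does not change the maximum.
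\end{proof}

\section{The stabilized transport cost decides convertibility}\label{sec:Conv}

Let $\cE=\C^r$, let $Q\in\D(\cE)$, and let $P\neq0$ satisfy $0\leq P\leq Q$. For $\rho,\sigma\in\D(\cH)$ consider the conversion fidelity
\[
\Gamma(\rho,\sigma)=\max\big\{f(\rho,\phi(P))~:~\phi\text{ a channel from $\cE$ to $\cH$ with }\phi(Q)=\sigma\big\}.
\]
We will store the pair $(P,Q)$ in two auxiliary states. Let $\cK=\C^r\otimes\C^2$ and $\Pi=\one_r\otimes\pr0$, and define the unit vector
\[
\ket\psi=\sum_{i=1}^r\Big(\sqrt P\ket i\otimes\ket{i,0}+\sqrt{Q-P}\ket i\otimes\ket{i,1}\Big)\in\cE\otimes\cK .
\]
Writing $\Pi$ also for $\one\otimes\Pi$, we have
\begin{equation}\label{equ:Psi}
\Tr_\cK\big[\pr\psi\big]=Q\quad\text{ and }\quad\Tr_\cK\big[\Pi\pr\psi\Pi\big]=P.
\end{equation}
Set $\gamma=\Tr_\cE[\pr\psi]$. For $L\geq1$ and $\delta>0$ let $\nu=Lr+\delta^2$, and define the states
\begin{equation}\label{equ:AlphaBeta}
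\alpha=\frac1\nu\Big(1\oplus(Lr-1)\oplus\delta^2\gamma\Big),\qquad
\beta=\frac1\nu\Big(\delta^2\oplus0\oplus L\Pi\Big)
\end{equation}
on $\C\oplus\C\oplus\cK\simeq\C^{2r+2}$.

\begin{lem}\label{lem:Key}
For $\rho,\sigma\in\D(\cH)$ let $G(\rho,\sigma)=\nu\big(1-2T_s(\rho\otimes\alpha,\sigma\otimes\beta)\big)$.
\begin{enumerate}
\item We have $G(\rho,\sigma)\leq2\delta\,\Gamma(\rho,\sigma)+2\delta^2$.
\item If $\rho\leq L\sigma$, then $G(\rho,\sigma)\geq2\delta\,\Gamma(\rho,\sigma)$.
\item If $P\geq\lambda Q$ for some $\lambda>2\delta$, then $G(\rho,\sigma)\leq2\delta\sqrt{\Tr[P]}$. In case of equality there is a channel $\phi$ with $\phi(P)=\Tr[P]\rho$ and $\phi(Q)=\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\cH\otimes(\C\oplus\C\oplus\cK)=\cH_1\oplus\cH_2\oplus\cH_3$, where $\cH_1$ and $\cH_2$ are copies of $\cH$ and $\cH_3=\cH\otimes\cK$. By Lemma~\ref{lem:Fid} and homogeneity, $G(\rho,\sigma)$ is the maximum of $f(\tau,\F\tau\F)$ over all $\tau\geq0$ with marginals
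\begin{equation}\label{equ:Marg}
\tau_1\leq\rho\oplus(Lr-1)\rho\oplus(\delta^2\rho\otimes\gamma),\qquad
\tau_2\leq\delta^2\sigma\oplus0\oplus(L\sigma\otimes\Pi).
\end{equation}

(1) Let $\tau$ be optimal, and let $\tau^{ij}$ be its compression to $\cH_i\otimes\cH_j$. Pinching to these blocks gives
\[
G(\rho,\sigma)\leq\sum_{i,j=1}^3f(\tau^{ij},\F\tau^{ji}\F).
\]
By \eqref{equ:Marg} we have $\tau^{i2}=0$ for all $i$, so all terms involving the index $2$ vanish. Put $\eta=\delta^2-\Tr[\tau^{31}]\in[0,\delta^2]$. The bound on $\tau_2$ gives $\Tr[\tau^{11}]\leq\eta$, and the bound on $\tau_1$ gives $\Tr[\tau^{33}]\leq\eta$. The operators $\tau^{13}$ and $\F\tau^{31}\F$ act on $\cH\otimes\cH\otimes\cK$. Tracing out the middle factor, we obtain operators $\xi$ and $\zeta$ on $\cH\otimes\cK$ with marginals
\[
\xi_\cH\leq\rho,\qquad\xi_\cK\leq L\Pi,\qquad\zeta_\cH\leq\delta^2\sigma,\qquad\zeta_\cK\leq\delta^2\gamma .
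\]
In particular, $\xi=\Pi\xi\Pi$. The terms $(1,3)$ and $(3,1)$ of the sum are equal, so (F2), (F3) and (F4) yield
\begin{equation}\label{equ:Upper1}
G(\rho,\sigma)\leq2\eta+2f(\xi,\zeta)\leq2\eta+2f\big(\rho,\Tr_\cK[\Pi\zeta\Pi]\big).
\end{equation}
By (C1) and (C2) there is a channel $\phi$ with $\phi(Q)=\sigma$ and $\zeta\leq\delta^2(\phi\otimes\ident)(\pr\psi)$. Then $\Tr_\cK[\Pi\zeta\Pi]\leq\delta^2\phi(P)$ by \eqref{equ:Psi}, and hence
\begin{equation}\label{equ:Upper2}
G(\rho,\sigma)\leq2\eta+2\delta\,\Gamma(\rho,\sigma).
\end{equation}
Since $\eta\leq\delta^2$, the first statement follows.

(2) Let $\phi$ attain $\Gamma(\rho,\sigma)$ and let $\zeta_0=(\phi\otimes\ident)(\pr\psi)$. By (F5), (F4) and \eqref{equ:Psi} there is a state $\xi_0$ on $\cH\otimes\ran\Pi$ with first marginal $\rho$ such that
\[
f(\xi_0,\zeta_0)=f(\xi_0,\Pi\zeta_0\Pi)=f(\rho,\phi(P)).
\]
Let $\tau$ be block diagonal with the two non-zero blocks
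\[
\tau^{13}=\xi_0\otimes\rho\quad\text{ and }\quad\tau^{31}=\delta^2\,\F(\zeta_0\otimes\rho)\F,
\]
where the additional copy of $\rho$ is placed in the middle factor of $\cH\otimes\cH\otimes\cK$. The marginals of $\tau$ are $\rho\oplus0\oplus(\delta^2\rho\otimes\gamma)$ and $\delta^2\sigma\oplus0\oplus(\rho\otimes(\xi_0)_\cK)$. They satisfy \eqref{equ:Marg}, because $\rho\leq L\sigma$ and $(\xi_0)_\cK\leq\Pi$. By (F1) we have $f(\tau,\F\tau\F)=2\delta\,\Gamma(\rho,\sigma)$.

(3) We return to the notation of the first part. Every vector in the support of $\gamma$ has the form $\ket z=(\bra u\otimes\one)\ket\psi$, and \eqref{equ:Psi} shows that
\[
\bra z\Pi\ket z=\bra uP\ket u\geq\lambda\bra uQ\ket u=\lambda\langle z|z\rangle .
\]
The positive operator $\delta^2\gamma-\zeta_\cK$ has trace $\eta$ and is supported in $\supp\gamma$. Therefore $\Tr[\Pi\zeta]\leq\delta^2\Tr[P]-\lambda\eta$. Using \eqref{equ:Upper1}, (F3), the concavity of the square root and $\Tr[P]\leq1$, we find
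\[
G(\rho,\sigma)\leq2\eta+2\sqrt{\delta^2\Tr[P]-\lambda\eta}\leq2\delta\sqrt{\Tr[P]}-\Big(\frac\lambda\delta-2\Big)\eta .
\]
This proves the inequality. In case of equality we have $\eta=0$, and \eqref{equ:Upper2} gives $\Gamma(\rho,\sigma)\geq\sqrt{\Tr[P]}$. By (F3), a channel attaining $\Gamma(\rho,\sigma)$ then satisfies $\phi(P)=\Tr[P]\rho$.
\end{proof}

We can now prove the converse to monotonicity:

\begin{thm}\label{thm:Conv}
Let $\rho,\sigma\in\D_+(\C^d)$, and choose $L\geq1$ such that $\sigma/L\leq\rho\leq L\sigma$. Let $\alpha,\beta\in\D(\C^{2d+2})$ be the states \eqref{equ:AlphaBeta} for $P=\rho/L$, $Q=\sigma$ and $\delta=1/(3L^2)$. For every $d'\in\N$ and all $\rho',\sigma'\in\D(\C^{d'})$ the following are equivalent:
\begin{enumerate}
\item There is a quantum channel $\phi$ with $\phi(\rho)=\rho'$ and $\phi(\sigma)=\sigma'$.
\item We have $T_s(\rho'\otimes\alpha,\sigma'\otimes\beta)\leq T_s(\rho\otimes\alpha,\sigma\otimes\beta)$.
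\end{enumerate}
\end{thm}

\begin{proof}
The first statement implies the second by monotonicity under $\phi\otimes\ident$. Conversely, the second statement and Lemma~\ref{lem:Key}(2) give
\[
G(\rho',\sigma')\geq G(\rho,\sigma)\geq2\delta f(\rho,\rho/L)=2\delta\sqrt{\Tr[P]}.
\]
Now apply Lemma~\ref{lem:Key}(3) to $(\rho',\sigma')$ with $\lambda=1/L^2$.
\end{proof}

\section{The stabilized transport cost is universal}\label{sec:Univ}

Most of the work towards \eqref{equ:Main} concerns finitely many pairs of states. Fix a list
\[
\cL=\big((\rho_1,\sigma_1),\ldots,(\rho_k,\sigma_k)\big),\qquad\rho_j,\sigma_j\in\D_+(\C^{d_j}),\quad k\geq2 .
\]
We write $(\rho,\sigma)$ for a general member of $\cL$, and $\cH$ for the space on which it acts.

\begin{defn}
A real-valued function on $\cL$ is \emph{approximable} if it is a pointwise limit of functions
\[
(\rho,\sigma)\mapsto aT_s(\rho\otimes\alpha,\sigma\otimes\beta)+b,
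\]
where $a>0$, $b\in\R$, and $\alpha,\beta$ are states on a common space.
\end{defn}

The set of approximable functions is closed under limits, under multiplication by positive numbers, and under adding constants. We will show in three steps that it contains the restriction of every convex divergence.

\subsection{Optimization problems over quantum channels}

The first step is to differentiate the conversion fidelity. This turns it into a linear functional, optimized over exact conversions.

\begin{lem}\label{lem:Linear}
Let $P,Q,Z\geq0$ act on $\cE$ and $A,B\geq0$ on $\cK$, with
\begin{gather*}
\supp(P+Z)\subseteq\supp Q,\qquad\supp A\subseteq\supp B,\\
\Tr[A]=\Tr[P]>0,\qquad\Tr[B]=\Tr[Q].
\end{gather*}
Let $\Pi_A$ project onto $\supp A$. Assume that for each $(\rho,\sigma)\in\cL$ some channel $\phi$ satisfies
\begin{equation}\label{equ:TwoConstr}
\phi(P)=\rho\otimes A\quad\text{ and }\quad\phi(Q)=\sigma\otimes B,
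\end{equation}
and let $v(\rho,\sigma)$ be the maximum of $\Tr[(\one\otimes\Pi_A)\phi(Z)]$ over these channels. Then $-v$ is approximable.
\end{lem}

\begin{proof}
For $\epsilon>0$ define
\[
g_\epsilon(\rho,\sigma)=\max\big\{f(\rho\otimes A,\phi(P+\epsilon Z))~:~\phi\text{ a channel with }\phi(Q)=\sigma\otimes B\big\}.
\]
Choose $c>0$ with $c(P+\epsilon Z)\leq Q/\Tr[Q]$, and let $\Gamma$ be the conversion fidelity associated with these two operators. With $\bar A=A/\Tr[A]$ and $\bar B=B/\Tr[B]$ we have
\[
\Gamma(\rho\otimes\bar A,\sigma\otimes\bar B)=\sqrt{c/\Tr[A]}\;g_\epsilon(\rho,\sigma).
\]
Since $\cL$ is finite and consists of full-rank states, there is an $L\geq1$ such that $\rho\otimes\bar A\leq L\sigma\otimes\bar B$ on all of $\cL$. Letting $\delta\to0$ in the first two parts of Lemma~\ref{lem:Key} shows that $-g_\epsilon$ is approximable, with auxiliary states $\bar A\otimes\alpha$ and $\bar B\otimes\beta$. It is therefore enough to prove that
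\begin{equation}\label{equ:Deriv}
\lim_{\epsilon\to0}\frac{g_\epsilon(\rho,\sigma)-\Tr[P]}{\epsilon}=\frac{v(\rho,\sigma)}2 .
\end{equation}

Fix $(\rho,\sigma)\in\cL$ and set $R=\rho\otimes A$. This operator has trace $\Tr[P]$ and support projection $\Pi_R=\one\otimes\Pi_A$. If $\phi$ satisfies \eqref{equ:TwoConstr}, then a Taylor expansion on the support of $R$ gives
\[
f(R,R+\epsilon\phi(Z))=\Tr\Big[\big(R^2+\epsilon\sqrt R\,\phi(Z)\sqrt R\big)^{1/2}\Big]=\Tr[P]+\frac\epsilon2\Tr[\Pi_R\phi(Z)]+O(\epsilon^2).
\]
Thus the lower limit in \eqref{equ:Deriv} is at least $v(\rho,\sigma)/2$. Next, let $\phi_\epsilon$ attain $g_\epsilon(\rho,\sigma)$. By (F4), (F3) and the inequality between the geometric and the arithmetic mean,
\[
g_\epsilon(\rho,\sigma)\leq\sqrt{\Tr[P]\,\Tr[\Pi_R\phi_\epsilon(P+\epsilon Z)]}\leq\Tr[P]+\frac\epsilon2\Tr[\Pi_R\phi_\epsilon(Z)].
\]
In particular, $g_\epsilon(\rho,\sigma)\to\Tr[P]$. Every limit point $\phi$ of $\phi_\epsilon$ as $\epsilon\to0$ therefore satisfies $f(R,\phi(P))=\Tr[P]$. By (F3) we get $\phi(P)=R$, so $\phi$ satisfies \eqref{equ:TwoConstr}. As the set of channels is compact, the upper limit in \eqref{equ:Deriv} is at most $v(\rho,\sigma)/2$.
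\end{proof}

The second step replaces the two constraints \eqref{equ:TwoConstr} by arbitrarily many. We call subspaces \emph{independent} if their sum is direct. They need not be orthogonal, and this will be essential.

\begin{lem}\label{lem:Many}
For $x=0,\ldots,m$, where $m\geq1$, let $P_x,Q_x\geq0$ act on $\cE$ and $A_x,B_x\geq0$ on $\cK$. Assume the following:
\begin{enumerate}
\item We have $P_0=0$, and $\supp P_x=\supp Q_x\neq\{0\}$ for $x\geq1$.
\item We have $\Tr[A_x]=\Tr[P_x]$, $\Tr[B_x]=\Tr[Q_x]$ and $\supp A_x\subseteq\supp B_x$ for all $x$.
\item The subspaces $\supp B_0,\ldots,\supp B_m$ are independent.
\item For each $(\rho,\sigma)\in\cL$ some channel $\phi$ satisfies
\begin{equation}\label{equ:ManyConstr}
\phi(P_x)=\rho\otimes A_x\quad\text{ and }\quad\phi(Q_x)=\sigma\otimes B_x\qquad(x=0,\ldots,m).
\end{equation}
\end{enumerate}
Let $Z\geq0$ be supported in $\supp Q_0$, let $\Pi_A$ project onto $\sum_x\supp A_x$, and let $v(\rho,\sigma)$ be the maximum of $\Tr[(\one\otimes\Pi_A)\phi(Z)]$ over the channels satisfying \eqref{equ:ManyConstr}. Then $-v$ is approximable.
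\end{lem}

\begin{proof}
For $N\in\N$ we apply Lemma~\ref{lem:Linear} to $Z$ and
\[
P=\sum_xN^xP_x,\quad A=\sum_xN^xA_x,\quad Q=\sum_xN^{-x}Q_x,\quad B=\sum_xN^{-x}B_x .
\]
Since \eqref{equ:ManyConstr} implies \eqref{equ:TwoConstr}, we obtain functions $v_N\geq v$ such that $-v_N$ is approximable. Fix $(\rho,\sigma)\in\cL$ and let $\phi_N$ attain $v_N(\rho,\sigma)$. We will show that every limit point $\phi$ of $\phi_N$ satisfies \eqref{equ:ManyConstr}. By compactness this gives $v_N\to v$, which proves the lemma.

Set $\cS_x=\cH\otimes\supp B_x$. We have
\[
\phi_N(P_x)\leq\sum_yN^{y-x}\rho\otimes A_y\quad\text{ and }\quad\phi_N(Q_x)\leq\sum_yN^{x-y}\sigma\otimes B_y .
\]
In the limit, it follows that
\begin{align}
\bra w\phi(P_x)\ket w&\leq\bra w\rho\otimes A_x\ket w&&\text{if $w\perp\cS_y$ for all $y>x$},\label{equ:Tri1}\\
\bra w\phi(Q_x)\ket w&\leq\bra w\sigma\otimes B_x\ket w&&\text{if $w\perp\cS_y$ for all $y<x$}.\label{equ:Tri2}
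\end{align}
Hence $\phi(P_x)$ is supported in $\sum_{y\geq x}\cS_y$, and $\phi(Q_x)$ is supported in $\sum_{y\leq x}\cS_y$. For $x\geq1$ the two operators have the same support, because each of $P_x,Q_x$ is bounded by a multiple of the other. By independence, both are supported in $\cS_x$. This also holds for $x=0$, since $P_0=0$.

Let $z\in\cS_x$. By independence, there is a linear functional that equals $\bra z$ on $\cS_x$ and vanishes on all other $\cS_y$. The corresponding vector $w$ is orthogonal to $\cS_y$ for $y\neq x$, and its orthogonal projection onto $\cS_x$ is $z$. Inserting these vectors into \eqref{equ:Tri1} and \eqref{equ:Tri2} gives $\phi(P_x)\leq\rho\otimes A_x$ and $\phi(Q_x)\leq\sigma\otimes B_x$. In both inequalities the traces agree, so they are equalities.
\end{proof}

\subsection{Preparation costs}

We call a probability vector $t\in\R^k$ \emph{admissible} for $(\rho,\sigma)$ if there are channels $\phi_j$ from $\C^{d_j}$ to $\cH$ such that
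\begin{equation}\label{equ:Adm}
\rho=\sum_{j=1}^kt_j\phi_j(\rho_j)\quad\text{ and }\quad\sigma=\sum_{j=1}^kt_j\phi_j(\sigma_j).
\end{equation}
For $(\rho,\sigma)\in\cL$ the admissible vectors form a non-empty compact set. Given prices $c\in\R^k$, we define the \emph{preparation cost}
\[
\prep_c(\rho,\sigma)=\min\Big\{\sum_jt_jc_j~:~t\text{ admissible for }(\rho,\sigma)\Big\}.
\]

The third step is to bring this quantity into the form of Lemma~\ref{lem:Many}. We offer a channel one copy of each pair on the list, in a direct sum, and ask it to produce $(\rho,\sigma)$ from part of this supply. The difficulty is that a channel can choose this part by measuring its input, whereas the weights in \eqref{equ:Adm} must not depend on the input. To prevent this, we add test inputs which determine the measurement, and we attach non-orthogonal labels to all inputs so that the channel cannot treat the tests differently. The underlying principle, that non-orthogonal states cannot be told apart without disturbing them, is well known~\cite{BBM92}. We use it through Gram matrices, as in~\cite{CJW04}.

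\begin{thm}\label{thm:Prep}
For every $c\in\R^k$ the function $\prep_c$ is approximable on $\cL$.
\end{thm}

\begin{proof}
\emph{The inputs.} Let $\cW=\bigoplus_j\C^{d_j}$, let $\Pi_j$ project onto the $j$th summand, and let $\cG=\cW\oplus\C\ket\bot$ with a unit vector $\ket\bot$. Consider the real affine space
\[
\cA=\big\{X\text{ Hermitian on }\cW~:~\Tr[\Pi_jX]=1\text{ for }j=1,\ldots,k\big\}.
\]
It contains the positive definite operators $\bigoplus_j\rho_j$, $\bigoplus_j\sigma_j$ and $X_0=\sum_j\Pi_j/d_j$. Choose $m\geq2$ and positive definite $X_2,\ldots,X_m\in\cA$ whose affine hull is $\cA$. For numbers $p>q>0$ to be fixed below, define the following operators on $\cG$:
\begin{align*}
\hat P_0&=0,&\hat Q_0&=X_0\oplus q,\\
\hat P_1&=\Big(\bigoplus_j\rho_j\Big)\oplus p,&\hat Q_1&=\Big(\bigoplus_j\sigma_j\Big)\oplus q,\\
\hat P_x&=X_x\oplus p,&\hat Q_x&=X_x\oplus q\qquad(2\leq x\leq m).
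\end{align*}
Let $e_*,e_0,\ldots,e_m$ be an orthonormal basis of $\C^{m+2}$. The labels are the linearly independent vectors $\omega_x=e_*+e_x$. On $\cE=\cG\otimes\spn\{\omega_0,\ldots,\omega_m\}$ we set
\[
P_x=\hat P_x\otimes\pr{\omega_x},\qquad Q_x=\hat Q_x\otimes\pr{\omega_x},\qquad Z=\hat Z\otimes\pr{\omega_0},
\]
where $\hat Z=\sum_jz_j\Pi_j/d_j$ and $z_j=\max_ic_i-c_j\geq0$.

\emph{The outputs.} Define modified labels by
\[
\omega_1^+=e_*,\qquad\omega_1^-=e_*+\sqrt2\,e_1,\qquad\omega_x^\pm=\omega_x\quad(x\neq1).
\]
For either sign these vectors are linearly independent, and
\begin{equation}\label{equ:Gram}
\langle\omega_x^\pm|\omega_y^\pm\rangle=\langle\omega_x|\omega_y\rangle=1\quad(x\neq y),\qquad\|\omega_x\|^2=2,\quad\|\omega_1^+\|^2=1,\quad\|\omega_1^-\|^2=3 .
\end{equation}
On $\cK=\C^{m+2}\oplus\C^{m+2}\oplus\C$ and for $u>0$ consider
\[
C_x(u)=\frac{k+1+u}2\pr{\omega_x^+}\;\oplus\;\frac{k-1+u}2\pr{\omega_x^-}\;\oplus\;\delta_{x1},
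\]
where $\delta_{x1}$ is the Kronecker symbol. We set $A_0=0$, $A_x=C_x(p)$ for $x\geq1$, and $B_x=C_x(q)$ for all $x$. By \eqref{equ:Gram} we have $\Tr[C_x(u)]=2(k+u)$ for every $x$. Thus the first three assumptions of Lemma~\ref{lem:Many} hold, and $\supp Z\subseteq\supp Q_0$.

To fix $p$ and $q$, consider for $(\rho,\sigma)\in\cL$ the Hermitian operators
\[
\rho_\pm=\rho+\frac{k\pm1+q}{p-q}(\rho-\sigma)\quad\text{ and }\quad\sigma_\pm=\sigma+\frac q{k\pm1}(\sigma-\rho_\pm).
\]
They have unit trace and satisfy
\begin{equation}\label{equ:Extrap}
(k\pm1)\sigma_\pm+p\rho_\pm=(k\pm1+p)\rho,\qquad(k\pm1)\sigma_\pm+q\rho_\pm=(k\pm1+q)\sigma .
\end{equation}
As $p\to\infty$ and $q\to0$ they converge to the full-rank states $\rho$ and $\sigma$. We choose $p$ and $q$ such that they are states for every pair in $\cL$. From now on we fix $(\rho,\sigma)\in\cL$.

\emph{From channels to admissible vectors.} Let $\phi$ satisfy \eqref{equ:ManyConstr}, and let $V:\cE\to\cH\otimes\cF\otimes\cK$ be a Stinespring isometry of $\phi$ with environment $\cF$. Since $\hat Q_x$ is positive definite, $V$ maps $\cG\otimes\omega_x$ into $\cH\otimes\cF\otimes\supp B_x$. Hence there are linear maps $V_x^\pm,W:\cG\to\cH\otimes\cF$ such that
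\begin{equation}\label{equ:V}
V(g\otimes\omega_x)=(V_x^+g\otimes\omega_x^+)\oplus(V_x^-g\otimes\omega_x^-)\oplus\delta_{x1}Wg\qquad(g\in\cG).
\end{equation}
Comparing the diagonal blocks in \eqref{equ:ManyConstr} gives, for $x\geq1$,
\begin{equation}\label{equ:Blocks}
\Tr\big[V_x^\pm\hat P_x(V_x^\pm)^\dagger\big]=\frac{k\pm1+p}2,\qquad\Tr\big[V_x^\pm\hat Q_x(V_x^\pm)^\dagger\big]=\frac{k\pm1+q}2,
\end{equation}
as well as
\begin{equation}\label{equ:Probe}
\Tr_\cF\big[W\hat P_1W^\dagger\big]=\rho,\qquad\Tr_\cF\big[W\hat Q_1W^\dagger\big]=\sigma .
\end{equation}
Define $V_xg=V_x^+g\oplus V_x^-g$. As $V$ preserves inner products, \eqref{equ:Gram} shows that $V_x^\dagger V_y=\one$ for all $(x,y)\neq(1,1)$. Consequently,
\[
(V_x-V_0)^\dagger(V_x-V_0)=V_x^\dagger V_x-\one .
\]
For $x\neq1$ this operator vanishes. For $x=1$ it is positive, and its trace against the positive definite operator $\hat Q_1$ is zero by \eqref{equ:Blocks}. So it vanishes as well, and $V_x=V_0$ for all $x$.

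Set $E_\pm=(V_0^\pm)^\dagger V_0^\pm$ and $E=W^\dagger W$. We have $E_++E_-=\one$, and taking norms in \eqref{equ:V} for $x=1$ gives $E_++3E_-+E=2\cdot\one$. Thus
\begin{equation}\label{equ:Epm}
E_\pm=\tfrac12(\one\pm E).
\end{equation}
Now \eqref{equ:Blocks} implies $\Tr[E\hat P_x]=\Tr[E\hat Q_x]=1$ for $x\geq2$. Subtracting, we get $\bra\bot E\ket\bot=0$. Since $E\geq0$, it is supported in $\cW$, and we conclude that $\Tr[EX]=1$ for all $X\in\cA$. So $E$ is orthogonal to every Hermitian operator on $\cW$ that is orthogonal to $\Pi_1,\ldots,\Pi_k$, and hence
\begin{equation}\label{equ:E}
E=\sum_jt_j\Pi_j .
\end{equation}
Here $t$ is a probability vector, because $E\geq0$ and $\Tr[EX_0]=1$. It follows that $W\ket\bot=0$, and that $X\mapsto\Tr_\cF[WXW^\dagger]$ restricts on the $j$th summand to $t_j$ times a channel. By \eqref{equ:Probe}, the vector $t$ is admissible for $(\rho,\sigma)$.

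\emph{From admissible vectors to channels.} Conversely, let $t$ and $\phi_1,\ldots,\phi_k$ satisfy \eqref{equ:Adm}. Define $E$ and $E_\pm$ by \eqref{equ:E} and \eqref{equ:Epm}, and consider the completely positive maps
\begin{align*}
\Psi_\pm(X)&=\sum_j\frac{1\pm t_j}2\Tr[\Pi_jX]\,\sigma_\pm+\frac12\bra\bot X\ket\bot\,\rho_\pm,\\
\Psi(X)&=\sum_jt_j\phi_j(\Pi_jX\Pi_j)
\end{align*}
from $\cG$ to $\cH$. Their adjoints map $\one$ to $E_\pm$ and $E$, respectively. Choose Stinespring operators $V^+,V^-,W$ for $\Psi_+,\Psi_-,\Psi$ whose environments are mutually orthogonal subspaces of one space $\cF$, and define $V$ by \eqref{equ:V} with $V_x^\pm=V^\pm$. This is an isometry by \eqref{equ:Gram} and the identities $E_++E_-=\one$ and $E_++3E_-+E=2\cdot\one$. The associated channel acts as
\[
\phi\big(X\otimes\pr{\omega_x}\big)=\big(\Psi_+(X)\otimes\pr{\omega_x^+}\big)\oplus\big(\Psi_-(X)\otimes\pr{\omega_x^-}\big)\oplus\delta_{x1}\Psi(X).
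\]
By \eqref{equ:Extrap} we have $\Psi_\pm(\hat P_x)=\frac12(k\pm1+p)\rho$ for $x\geq1$ and $\Psi_\pm(\hat Q_x)=\frac12(k\pm1+q)\sigma$ for all $x$. By \eqref{equ:Adm} we have $\Psi(\hat P_1)=\rho$ and $\Psi(\hat Q_1)=\sigma$. Hence $\phi$ satisfies \eqref{equ:ManyConstr}. This verifies the last assumption of Lemma~\ref{lem:Many}, and it shows that every admissible $t$ arises in the previous step.

\emph{The objective.} The projection in Lemma~\ref{lem:Many} is $\Pi_A=\Pi^+\oplus\Pi^-\oplus1$, where $\Pi^\pm$ projects onto $\spn\{\omega_x^\pm:x\geq1\}$. Both spans are orthogonal to $e_0$, and $e_*$ lies in the first but not in the second. So $\|\Pi^+\omega_0\|^2=1$, while $\theta=\|\Pi^-\omega_0\|^2<1$. For a channel satisfying \eqref{equ:ManyConstr} with associated vector $t$ we obtain
\[
\Tr[(\one\otimes\Pi_A)\phi(Z)]=\Tr[E_+\hat Z]+\theta\Tr[E_-\hat Z]=\frac{1+\theta}2\sum_jz_j+\frac{1-\theta}2\sum_jt_jz_j .
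\]
Maximizing over $\phi$ gives
\[
v(\rho,\sigma)=b-\frac{1-\theta}2\prep_c(\rho,\sigma),
\]
where neither $b\in\R$ nor $\theta$ depends on $(\rho,\sigma)$. Since $-v$ is approximable by Lemma~\ref{lem:Many}, so is $\prep_c$.
\end{proof}

\subsection{Characterization of convex divergences}

We are ready for our main result:

\begin{thm}\label{thm:Main}
For a real-valued function $D$ on the pairs of full-rank states of all finite dimensions, the following are equivalent:
\begin{enumerate}
\item The function $D$ is a convex divergence.
\item There are numbers $a_n>0$ and $b_n\in\R$ and pairs of states $\alpha_n,\beta_n$ such that
\[
D(\rho,\sigma)=\lim_{n\to\infty}\big(a_nT_s(\rho\otimes\alpha_n,\sigma\otimes\beta_n)+b_n\big)
\]
for all $d\in\N$ and all $\rho,\sigma\in\D_+(\C^d)$.
\end{enumerate}
In this case, the convergence is uniform on compact subsets of $\D_+(\C^d)\times\D_+(\C^d)$ for each $d$.
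\end{thm}

\begin{proof}
By Theorem~\ref{thm:MH}, each function in the sequence is a convex divergence, and this property passes to pointwise limits.

Conversely, let $D$ be a convex divergence. It is continuous on each $\D_+(\C^d)\times\D_+(\C^d)$, being a finite convex function on a relatively open convex set. Given a list $\cL$ as above, put $c_j=D(\rho_j,\sigma_j)$. We claim that $\prep_c=D$ on $\cL$. The $j$th standard basis vector is admissible for $(\rho_j,\sigma_j)$, so $\prep_c\leq D$. For the other inequality, assume \eqref{equ:Adm} with $\cH=\C^d$, and let $\Delta_\epsilon(X)=(1-\epsilon)X+\epsilon\Tr[X]\one/d$ for $0<\epsilon<1$. The channels $\Delta_\epsilon\circ\phi_j$ have outputs of full rank, so convexity and monotonicity give
\[
D(\Delta_\epsilon(\rho),\Delta_\epsilon(\sigma))\leq\sum_jt_jD\big(\Delta_\epsilon(\phi_j(\rho_j)),\Delta_\epsilon(\phi_j(\sigma_j))\big)\leq\sum_jt_jc_j .
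\]
The claim follows as $\epsilon\to0$. By Theorem~\ref{thm:Prep}, the function $D$ is approximable on every finite list.

Now choose a sequence of pairs that contains a dense subset of $\D_+(\C^d)\times\D_+(\C^d)$ for every $d$. Choose $a_n,b_n,\alpha_n,\beta_n$ such that
\[
D_n(\rho,\sigma)=a_nT_s(\rho\otimes\alpha_n,\sigma\otimes\beta_n)+b_n
\]
differs from $D$ by at most $1/n$ on the first $n+1$ pairs. We use the following fact~\cite[Theorem 10.8]{Roc70}: If finite convex functions on a relatively open convex set have finite limits on a dense subset, then they converge everywhere to a finite convex function, uniformly on compact subsets. In each dimension, the limit of $D_n$ is therefore a continuous function that agrees with $D$ on a dense set, and hence everywhere. The same fact gives the last statement.
\end{proof}

By Theorem~\ref{thm:MH} we can absorb a maximally mixed qubit into $\alpha_n$ and $\beta_n$. So every convex divergence also has a representation \eqref{equ:Main} with the original cost $T$ in place of $T_s$.

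To see that some assumption on the supports is needed, fix $0<u<1$. Let $(\rho',\sigma')$ be a pair of pure states with $\Tr[\rho'\sigma']=u$, and let
\[
\rho=\operatorname{diag}(u,1-u,0)\quad\text{ and }\quad\sigma=\operatorname{diag}(u,0,1-u).
\]
For all states $\alpha,\beta$, Lemma~\ref{lem:Fid} gives
\[
1-2T_s(\rho'\otimes\alpha,\sigma'\otimes\beta)=u\big(1-2T_s(\alpha,\beta)\big)=1-2T_s(\rho\otimes\alpha,\sigma\otimes\beta).
\]
Indeed, on the left every feasible $\tau$ has a tensor factor $\rho'\otimes\sigma'$. On the right, after pinching, only the block in which both qutrits are in the first basis state contributes, and its marginals are bounded by $u\alpha$ and $u\beta$. However, the two pairs have trace distances $\sqrt{1-u}>1-u$. So \eqref{equ:Main} cannot hold for the trace distance on all pairs of states. Moreover, no channel maps $(\rho,\sigma)$ to $(\rho',\sigma')$, so the criterion of Theorem~\ref{thm:Conv} fails for this singular pair, whatever auxiliary states are used.

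\section{Families of states and divisibility of channels}\label{sec:Fam}

To pass from pairs to $m$-tuples, we encode a tuple in two separable states. Fix a basis $\omega_1,\ldots,\omega_m$ of $\C^m$ consisting of pairwise non-orthogonal unit vectors, and probability vectors $p,q\in\R^m$ with positive entries such that $p_1/q_1<\cdots<p_m/q_m$. For a tuple $\boldsymbol\rho=(\rho_1,\ldots,\rho_m)$ of states on a common space we set
\[
X(\boldsymbol\rho)=\sum_xp_x\rho_x\otimes\pr{\omega_x}\quad\text{ and }\quad Y(\boldsymbol\rho)=\sum_xq_x\rho_x\otimes\pr{\omega_x}.
\]
These states have full rank if all $\rho_x$ do. Decompositions of a pair of states into parts with independent supports and distinct likelihood ratios also appear in Matsumoto's work on reverse tests~\cite{Mat18}.

\begin{lem}\label{lem:Encode}
Let $\boldsymbol\rho\in\D_+(\cH)^m$ and $\boldsymbol\rho'\in\D(\cH')^m$. Some channel maps $(X(\boldsymbol\rho),Y(\boldsymbol\rho))$ to $(X(\boldsymbol\rho'),Y(\boldsymbol\rho'))$ if and only if some channel $\phi$ satisfies $\phi(\rho_x)=\rho'_x$ for all $x$.
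\end{lem}

\begin{proof}
Given $\phi$, we use $\phi\otimes\ident$. Conversely, let $\Lambda$ map the first pair to the second, and set $R_x=\rho_x\otimes\pr{\omega_x}$ and $R'_x=\rho'_x\otimes\pr{\omega_x}$. We show by downward induction that the traceless operators $\Delta_x=\Lambda(R_x)-R'_x$ vanish. Assume this for $x>n$. Then $\sum_{x\leq n}p_x\Delta_x=\sum_{x\leq n}q_x\Delta_x=0$, and so
\[
\sum_{x<n}(p_nq_x-q_np_x)\Lambda(R_x)=\sum_{x<n}(p_nq_x-q_np_x)R'_x .
\]
All coefficients are positive. Hence each $\Lambda(R_x)$ with $x<n$ is supported in $\cS=\cH'\otimes\spn\{\omega_x:x<n\}$, and so is $\Delta_n=-\sum_{x<n}(q_x/q_n)\Delta_x$. Since $\cS$ and $\cH'\otimes\omega_n$ intersect trivially, every vector $z$ can be written as $z=w+u$ with $w\perp\cS$ and $u\perp\cH'\otimes\omega_n$. Then
\[
\bra z\Delta_n\ket z=\bra u\Delta_n\ket u=\bra u\Lambda(R_n)\ket u\geq0 .
\]
Being positive and traceless, $\Delta_n$ vanishes.

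Let $V$ be a Stinespring isometry of $\Lambda$. As $\rho_x$ has full rank and $\Lambda(R_x)=R'_x$, we have $V(g\otimes\omega_x)=V_xg\otimes\omega_x$ for linear maps $V_x:\cH\to\cH'\otimes\cF$. Since $\langle\omega_x|\omega_y\rangle\neq0$, we get $V_x^\dagger V_y=\one$ for all $x,y$. Thus all $V_x$ are equal to one isometry, and the channel defined by it maps $\rho_x$ to $\rho'_x$.
\end{proof}

We first extend the main result:

\begin{thm}
A real-valued function $D$ on the $m$-tuples of full-rank states of all finite dimensions is jointly convex and monotone under quantum channels (in the sense of Definition~\ref{defn:Div}) if and only if it is the pointwise limit of a sequence of functions
\[
\boldsymbol\rho\mapsto a_nT_s\big(X(\boldsymbol\rho)\otimes\alpha_n,Y(\boldsymbol\rho)\otimes\beta_n\big)+b_n,
\]
with $a_n>0$, $b_n\in\R$ and pairs of states $\alpha_n,\beta_n$.
\end{thm}

\begin{proof}
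The maps $X$ and $Y$ are affine and intertwine $\phi$ with $\phi\otimes\ident$, so all such limits are convex and monotone. For the converse, take tuples $\boldsymbol\rho^1,\ldots,\boldsymbol\rho^k$. Let $\cL$ be the list of their encodings and let $c_j=D(\boldsymbol\rho^j)$. Suppose that $t$ is admissible for the $i$th pair of $\cL$. Then some channel maps the encoding of the full-rank tuple $\bigoplus_{j:t_j>0}t_j\boldsymbol\rho^j$ to the encoding of $\boldsymbol\rho^i$. By Lemma~\ref{lem:Encode} there are channels $\phi_j$ with $\rho^i_x=\sum_jt_j\phi_j(\rho^j_x)$ for all $x$. As in the proof of Theorem~\ref{thm:Main}, it follows that $c_i\leq\sum_jt_jc_j$. So $\prep_c$ takes the value $c_i$ on the $i$th pair. Theorem~\ref{thm:Prep} and the density argument from the proof of Theorem~\ref{thm:Main} finish the proof.
\end{proof}

For the convertibility criterion, the use of separable states also removes the assumption on the ranks:

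\begin{thm}\label{thm:Fam}
For any $\rho_1,\ldots,\rho_m\in\D(\C^d)$ there are operators $\alpha_x,\beta_x\geq0$ on a space of dimension at most $2m(dm+1)$, with $\sum_x\Tr[\alpha_x]=\sum_x\Tr[\beta_x]=1$, such that for every $d'\in\N$ and all $\rho'_1,\ldots,\rho'_m\in\D(\C^{d'})$ the following are equivalent:
\begin{enumerate}
\item There is a quantum channel $\phi$ with $\phi(\rho_x)=\rho'_x$ for all $x$.
\item We have
\[
T_s\Big(\sum_x\rho'_x\otimes\alpha_x,\sum_x\rho'_x\otimes\beta_x\Big)\leq T_s\Big(\sum_x\rho_x\otimes\alpha_x,\sum_x\rho_x\otimes\beta_x\Big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\bar\rho=\frac1m\sum_x\rho_x$. Channels defined on a subspace extend to the whole space, so we may restrict to $\supp\bar\rho$. The states $\tilde\rho_x=(\rho_x+\bar\rho)/2$ then have full rank. Define $\tilde\rho'_x$ from $\boldsymbol\rho'$ in the same way. This linear substitution is invertible, so it does not affect the first statement. Let $\alpha,\beta$ be the states given by Theorem~\ref{thm:Conv} for the pair $(X(\tilde{\boldsymbol\rho}),Y(\tilde{\boldsymbol\rho}))$. By that theorem and Lemma~\ref{lem:Encode}, the first statement is equivalent to
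\[
T_s\big(X(\tilde{\boldsymbol\rho}')\otimes\alpha,Y(\tilde{\boldsymbol\rho}')\otimes\beta\big)\leq T_s\big(X(\tilde{\boldsymbol\rho})\otimes\alpha,Y(\tilde{\boldsymbol\rho})\otimes\beta\big).
\]
This is the second statement for
\[
\alpha_x=\frac12\Big(p_x\pr{\omega_x}+\frac1m\sum_yp_y\pr{\omega_y}\Big)\otimes\alpha,
\]
and for $\beta_x$ defined likewise from $q$ and $\beta$.
\end{proof}

Recall that a family $(\Lambda_t)_{t\geq0}$ of channels on the matrix algebra $\M_n$ is \emph{CP-divisible} if for all $t\geq u\geq0$ there is a channel $\phi$ with $\Lambda_t=\phi\circ\Lambda_u$.

\begin{cor}
For every channel $\Lambda:\M_n\to\M_d$ there are separable states $X,Y$ on $\C^n\otimes\C^N$, where $N=2n^2(dn^2+1)$, with the following property: A channel $\Lambda':\M_n\to\M_{d'}$ equals $\phi\circ\Lambda$ for some channel $\phi$ if and only if
\[
T_s\big((\Lambda'\otimes\ident)(X),(\Lambda'\otimes\ident)(Y)\big)\leq T_s\big((\Lambda\otimes\ident)(X),(\Lambda\otimes\ident)(Y)\big).
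\]
In particular, taking $d=n$, a family $(\Lambda_t)_{t\geq0}$ of channels on $\M_n$ is CP-divisible if and only if
\[
t\mapsto T_s\big((\Lambda_t\otimes\ident)(X),(\Lambda_t\otimes\ident)(Y)\big)
\]
is non-increasing for all separable states $X,Y$ on $\C^n\otimes\C^N$.
\end{cor}

\begin{proof}
Choose states $\pi_1,\ldots,\pi_{n^2}$ spanning $\M_n$. Apply Theorem~\ref{thm:Fam} to $\rho_x=\Lambda(\pi_x)$ and $\rho'_x=\Lambda'(\pi_x)$, and set $X=\sum_x\pi_x\otimes\alpha_x$ and $Y=\sum_x\pi_x\otimes\beta_x$. The second statement follows from the first and the monotonicity of $T_s$.
\end{proof}

The analogous criterion for the trace distance, with arbitrary bipartite inputs, is known for invertible dynamics and for dynamics with non-increasing images. The general case was left open by Chru\'sci\'nski, Rivas and St{\o}rmer~\cite{CRS18}, and we do not decide it here. The criterion of Buscemi and Datta~\cite{BD16} needs no invertibility, but it uses guessing probabilities of ensembles with many states. The corollary shows that two states always suffice when they are compared by $T_s$.

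\section{Conclusion}

The stabilized transport cost was introduced in~\cite{MH22} to remove the dependence of $T$ on a common auxiliary state. We have shown that its dependence on two distinct auxiliary states is as rich as convexity and monotonicity allow: On full-rank states it generates every convex divergence, and it determines which conversions by quantum channels are possible. The states in Theorem~\ref{thm:Conv} are explicit and small. In contrast, the proof of Theorem~\ref{thm:Main} uses compactness and gives no rate of convergence. It would be interesting to know how large the auxiliary systems must be to approximate a given divergence, such as the relative entropy, and which limits occur on pairs of singular states.

\end{document}
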